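\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Range Thresholds for Private Regression via Gradient Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large an unknown parameter can be while remaining estimable under $\sqrt\rho$-Gaussian differential privacy. Tang et al.\ showed that boosting with clipped residuals estimates a Gaussian mean $\mu$ within logarithmic factors of the optimal rate, by an argument that needs $|\mu|=O(\log n)$. We show that boosting from a new private initial model attains the optimal rate for all $|\mu|\le e^{(1-\eta)n^2\rho/8}$, and that the constant $1/8$ cannot be improved by any private estimator. More generally, for $d$-dimensional linear regression with unknown noise level and any moment $p$ of the error, we find the exact exponent with which the radius of the parameter space enters the minimax risk. It changes form at $p=d$. Behind these results is a one-parameter family of error tails that our algorithm attains and that no private estimator can beat, to first order in the exponent.
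\end{abstract}

\section{Introduction}
Private estimators of a mean or a regression vector usually clip the data and add noise in proportion to the clipping threshold. This works well when the analyst knows roughly where the data lie. When the analyst does not, the data must first be located, and that also costs privacy. Under Gaussian differential privacy (GDP) this cost is unavoidable: with $n$ samples, only parameters in a bounded range can be estimated \cite{BS16}.

Our starting point is the BoostedAdaSSP algorithm of Tang et al.\ \cite{Tang23}, which applies gradient boosting \cite{Fri01} to the AdaSSP regressor \cite{Wang18}. Their main theorem (Theorem 5.1) concerns $n$ samples from $\cN(\mu,1)$. It says that for any constant clipping threshold, boosting is $\sqrt\rho$-GDP and has expected absolute error
\begin{equation}\label{eq:old}
O\Big(\frac{\log n}{\sqrt n}+\frac{\log^{3/2}n}{n\sqrt\rho}\Big).
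\end{equation}
The argument uses $O(\log n)$ rounds, each of which moves the estimate a bounded distance in expectation. It therefore covers only $|\mu|=O(\log n)$. Other methods reach exponentially further, but to our knowledge the true limit was known at best up to a constant factor in the exponent.

In this work we determine that constant. Our algorithm privately selects an initial model together with a scale, and then boosts with residuals clipped at any fixed multiple of that scale. For every fixed $\eta>0$ it replaces \eqref{eq:old} by
\[
O\Big(\frac1{\sqrt n}+\frac1{n\sqrt\rho}\Big)\qquad\text{uniformly over }|\mu|\le e^{(1-\eta)n^2\rho/8}.
\]
The threshold is sharp. When $n\rho\to\infty$, one further round brings the risk below the threshold to within a factor $1+o(1)$ of that of the non-private sample mean. Above the threshold, every private estimator has exponentially large risk.

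The same analysis applies to linear regression in $d$ dimensions, with $\|\theta^*\|\le B$ and an unknown noise level $\sigma$. Once $n$ and $n\sqrt\rho$ exceed a constant multiple of $d$, the minimax $L^p$ error under Gaussian noise is, up to constant factors,
\begin{equation}\label{eq:gamma}
\sigma\Big(\sqrt{\frac dn}+\frac d{n\sqrt\rho}\Big)+Be^{-(1\pm\eta)\gamma n^2\rho},
\qquad
\gamma=\gamma(p,d):=\begin{cases}\dfrac{d}{2(p+d)^2},&p\le d,\\[2ex] \dfrac1{8p},&p\ge d.\end{cases}
\end{equation}
The first term is the familiar rate, and our contribution is the exact exponent in the second. We derive it from a stronger statement, which describes the worst-case error tails that are compatible with privacy at all scales at once.

Finally, we show that tuning the original algorithm cannot give these results. For the Gaussian mean, any sequence of scalar Gaussian mechanisms with a fixed division of the budget stops at the square root of the optimal range. For regression, vector-valued Gaussian mechanisms have a suboptimal exponent whenever $d>p$. Our results are theoretical, and the constants outside the exponent are large. The algorithm runs in polynomial time in the setting of \eqref{eq:old}, but we do not know an efficient implementation for general $d$.

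\subsection{Additional Related Work}
Packing arguments \cite{HT10} show that concentrated privacy requires $n\sqrt\rho\gtrsim\sqrt{d\log(B/\sigma)}$ \cite{BS16}. For Gaussian means this is matched up to logarithmic factors \cite{KLSU19}; see also \cite{BDKU20,HLY21}, and \cite{CPA26} for a recent GDP estimator that is optimal up to logarithmic factors. Bun and Steinke \cite{BS19} match the sample mean to first order under concentrated privacy, assuming $n\sqrt\rho\gtrsim\log(B/\sigma)$. These are the results closest to ours, and none of them identifies the threshold. Under $(\epsilon,\delta)$-privacy with a fixed $\delta>0$, bounds that hold in probability need not depend on $B$ \cite{KV18}.

For regression, private gradient descent attains the first term of \eqref{eq:gamma} up to logarithmic factors when $\|\theta^*\|\le1$ \cite{Brown24}, and optimal rates are known in the proportional regime \cite{BLSM25}. Noisy Huber regression is analyzed in \cite{ABL23,CYZZ26}, and \cite{Lev26} gives another iterative alternative to AdaSSP. Reductions from privacy to robustness \cite{AUZ23,HKMN23,ABMT25} give pure privacy, at a cost of order $d\log(B/\sigma)$ in place of its square root.

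Our construction borrows several ideas. The selection step is an exponential mechanism \cite{MT07} with scores in the spirit of inverse sensitivity \cite{AD20}. Like the choosing mechanism \cite{BNS13}, it exploits the fact that one record affects few scores. Gopi, Lee and Liu \cite{GLL22} prove GDP for exponential mechanisms with strongly convex scores. Our scores have no convexity, and we instead use a differential inequality involving the Gaussian isoperimetric function, a device from \cite{BL96}. Our measure of fit resembles regression depth \cite{RH99}, and our count of well-fitting models follows list-decodable regression \cite{KKK19,RY20}. The boosting stage is noisy Huber descent \cite{ABL23} on disjoint growing batches, as in \cite{FKT20}.

\section{Preliminaries}
We observe $n$ independent copies of $(x,y)\in\R^d\times\R$, where
\[
y=\ip{x}{\theta^*}+\sigma\xi,\qquad \|\theta^*\|\le B,\qquad 0<\sigma\le B .
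\]
Neither $\theta^*$ nor $\sigma$ is known. For the accuracy guarantees we assume the following, for a known constant $K\ge1$.
\begin{itemize}
\item \emph{Design.} For every unit vector $v$ and every $t>0$, $\E\ip xv^2\le1$ and $\Pr[|\ip xv|\le t]\le Kt$.
\item \emph{Noise.} The variable $\xi$ is independent of $x$ and satisfies $\Pr[|\xi|>t]\le K/t$ for all $t>0$. It has a symmetric density that is at most $K$ everywhere and at least $1/K$ on $[-1,1]$.
\end{itemize}
Standard Gaussian designs qualify, as does Gaussian, Laplace or Cauchy noise. The setting of \eqref{eq:old}, called zero-dimensional in \cite{Tang23}, is $d=1$, $x\equiv1$, $\sigma=1$ and $\xi\sim\cN(0,1)$.

We write $\clip(u,T)=u\min\{1,T/\|u\|\}$ and $t_+=\max\{t,0\}$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Given a slack $\eta\in(0,1/2)$, we put
\[
\varepsilon_n=\sqrt{\frac dn}+\frac d{n\sqrt\rho},\qquad M=(1-\eta)n\sqrt\rho,\qquad M_+=(n+1)\sqrt\rho+3 .
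\]

\subsection{Differential Privacy}
Two datasets are neighbors if one is obtained from the other by replacing a record. Privacy is required for all datasets, whether or not they follow the model.

\begin{definition}[GDP \cite{DRS22}]
Distributions $P,Q$ are \emph{$\nu$-close} if $|\Phi^{-1}(\E_P\phi)-\Phi^{-1}(\E_Q\phi)|\le\nu$ for every test $0\le\phi\le1$, with equal infinite values allowed. An algorithm $\cA$ is $\nu$-GDP if $\cA(D)$ and $\cA(D')$ are $\nu$-close for all neighbors $D,D'$.
\end{definition}

\begin{theorem}[Gaussian mechanism and composition \cite{DRS22}]\label{t:gdp}
The laws $\cN(u,s^2I)$ and $\cN(u',s^2I)$ are $(\|u-u'\|/s)$-close. If, given any common history, the $t$-th outputs of two sequential procedures are $\nu_t$-close, then their transcripts are $(\sum_t\nu_t^2)^{1/2}$-close. Closeness is preserved by post-processing.
\end{theorem}

Our lower bounds hold under a weaker requirement.

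\begin{definition}[zCDP \cite{BS16}]
An algorithm $\cA$ is $(\rho/2)$-zCDP if, for all neighbors and all $q>1$, the R\'enyi divergence of order $q$ between $\cA(D)$ and $\cA(D')$ is at most $q\rho/2$.
\end{definition}
Every $\sqrt\rho$-GDP algorithm is $(\rho/2)$-zCDP \cite{DRS22}.

\section{Improved Boosting via a Private Initial Model}\label{s:alg}
The algorithm spends most of the sample on choosing an initial model and the rest on boosting. Set
\[
\beta=1/\lceil4/\eta\rceil,\qquad\alpha=\beta^2/4,\qquad n_0=\lceil(1-\beta)n\rceil,\qquad m_0=n_0\sqrt\rho ,
\]
so that $M\le(1-3\beta)m_0$. Throughout, $n/d$ and $n\sqrt\rho/d$ are at least a sufficiently large constant, as in Theorem \ref{t:main}.

\subsection{Selection with Gaussian Tails}
The usual exponential mechanism penalizes a score $u$ linearly. We need a penalty close to $u^2/2$, including the constant $1/2$. This is possible when few scores depend on any one record, provided that the penalty begins with a long stretch of small slope. Let $\lambda=1-\beta/4$, $\lambda'=1-\beta/8$, and
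\[
\delta_0=\min\Big\{\frac\beta{64},\ \inf_{t\ge0}\bar\Phi(t/\lambda')\,e^{t^2/(2\lambda^2)}\Big\}.
\]
Since $\lambda<\lambda'$, the number $\delta_0$ is positive, and it depends only on $\beta$. For $N\ge1$ define
\begin{equation}\label{eq:h}
h(u)=\frac\beta{32}(u-\sqrt\rho)_++\frac{\lambda^2}2(u-A)_+^2,\qquad A=\sqrt\rho+\frac{32}\beta\log\frac N{\delta_0}.
\end{equation}

\begin{lemma}\label{l:select}
Let finitely many candidates $c$ have scores $u_c(D)\ge0$, with $\min_cu_c(D)=0$ for every $D$. Suppose that between neighboring datasets at most $N$ scores change, each by at most $\sqrt\rho$. Then sampling $c$ with probability proportional to $e^{-h(u_c(D))}$ is $\sqrt\rho$-GDP.
\end{lemma}

\subsection{Scoring Models and Scales}
This stage uses the first $n_0$ records. We say that $S\subseteq[n_0]$ is \emph{$(\theta,r)$-tight} if for every unit vector $v$,
\[
\#\{i\in S:\ |y_i-\ip{x_i}\theta|\ge r|\ip{x_i}v|\}\le\alpha n_0 .
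\]
Tightness is preserved by shrinking $S$ and by increasing $r$.

The stage has one parameter $a\in[0,M/2]$, which selects a \emph{profile}
\begin{equation}\label{eq:profile}
b_{M,a}(r)=\min\Big\{a,\ M-\sqrt{a^2+2d\log(B/r)}\Big\},\qquad0<r\le B .
\end{equation}
The profile is nondecreasing and equals $a$ at $r=B$. We abbreviate it to $b(r)$. Errors of order $r$ will have probability at most about $e^{-b(r)^2/2}$. Define scales and tolerances by
\[
J=\Big\lfloor\frac{M^2-a^2}{2d\log2}\Big\rfloor\ge1,\qquad r_j=2^{j-J}B,\qquad b_j=b(r_j)+\beta m_0\qquad(0\le j\le J).
\]
Then $b(r_j)\ge0$, $b(r_0/2)\le0$, and $b_j\le(1-\beta)m_0/2$.

For $j<J$, fix a maximal $r_j$-separated subset $\mathcal Z_j$ of the ball of radius $B$. Comparing volumes gives $|\mathcal Z_j|\le(3B/r_j)^d$. Let $\mathcal Z_J=\{0\}$. The \emph{candidates} are the pairs $(j,z)$ with $z\in\mathcal Z_j$. For $j<J$, let $s_j(z)$ be the largest size of a set that is $(\theta,r_j)$-tight for some $\theta$ with $\|\theta-z\|\le r_j$. Put $s_J(0)=n_0$. A candidate is \emph{supported} if $s_j(z)>\beta n_0$. Its deficit and its score are
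\begin{align}
\Delta_j(z)&=\sqrt\rho\,\big(n_0-\max\{s_j(z),\beta n_0\}\big),\qquad \Delta_j^*=\min_{z\in\mathcal Z_j}\Delta_j(z),\notag\\
u_{j,z}&=\max\big\{0,\ \Delta_j(z)-b_j,\ b_{j-1}-\Delta^*_{j-1}\big\},\label{eq:score}
\end{align}
where the last entry is omitted for $j=0$. The second entry penalizes a model that fits too few records. The third penalizes a scale when a smaller one would have sufficed. We use \eqref{eq:h} with $N=6J7^d/\beta$.

\begin{lemma}\label{l:scores}
On every dataset, at most $N/2$ candidates are supported, and every unsupported candidate $(j,z)$ has score $(1-\beta)m_0-b_j$. The scores \eqref{eq:score} satisfy the hypotheses of Lemma \ref{l:select}.
\end{lemma}

When $d=1$ and $x\equiv1$, take $\mathcal Z_j$ to be the multiples of $r_j$ in $[-B,B]$. Then
\[
s_j(z)=\min\Big\{n_0,\ \lfloor\alpha n_0\rfloor+\max_{|\theta-z|\le r_j}\#\{i\le n_0:|y_i-\theta|<r_j\}\Big\}.
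\]
Only $O(n)$ candidates per scale lie within $2r_j$ of a record, and the others share one score. Sampling therefore takes a number of arithmetic operations polynomial in $n$ and $J\le n^2\rho$.

\subsection{Boosting with Growing Batches}
Given any clipping parameter $\tau>0$, let
\[
K_0=4K^2\,32^{4/\alpha},\qquad\Lambda=24K_0^2,\qquad c_0=\frac{\min\{1,\tau/(8\Lambda)\}^2}{128K^3},\qquad\omega=1-\frac{c_0}2 .
\]
Let $R=O(\log n)$ be the number of integers $i\ge0$ with $(1-\omega)\omega^i(n-n_0)\ge1$. From the last $n-n_0$ records, form disjoint batches $I_1,\dots,I_R$ of sizes $n_t=\lfloor(1-\omega)\omega^{R-t}(n-n_0)\rfloor$. Algorithm \ref{alg} combines the two stages. For $x\equiv1$, its update before projection is the boosting update of \cite{Tang23}, computed on one batch.

\begin{algorithm}[ht]
\caption{Boosting from a private initial model}\label{alg}
\begin{algorithmic}
\State \textbf{Input} Dataset, budget $\rho$, radius $B$, profile parameter $a$, constants $\eta,\tau,K$
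\State Compute the scores \eqref{eq:score} on the first $n_0$ records
\State Sample $(j,z)$ with probability proportional to $e^{-h(u_{j,z})}$
\State Set $\theta_0=z$, $\hat r=r_j$, $T=\tau\hat r$, and let $\Pi$ be the projection onto $\{\theta:\|\theta-z\|\le\Lambda\hat r\}$
\For{$t\in[R]$}
\State $G_t=n_t^{-1}\sum_{i\in I_t}\clip(x_i,\sqrt d)\,\clip(y_i-\ip{x_i}{\theta_{t-1}},T)$
\State $\theta_t=\Pi(\theta_{t-1}+G_t+Z_t)$, where $Z_t\sim\cN\big(0,\frac{4dT^2}{n_t^2\rho}I\big)$
\EndFor
\State \textbf{Return} $\hat\theta=\theta_R$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:privacy}
Algorithm \ref{alg} is $\sqrt\rho$-GDP.
\end{theorem}
\begin{proof}
The selection step is $\sqrt\rho$-GDP by Lemmas \ref{l:select} and \ref{l:scores}, which are proved in Appendix \ref{a:alg}. Each boosting round is $\sqrt\rho$-GDP because $G_t$ has sensitivity $2\sqrt dT/n_t$. A replaced record is read by at most one of these steps, so Theorem \ref{t:gdp} applies with $\nu_t=0$ for all the others.
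\end{proof}

\section{Theoretical Analysis}\label{s:theory}
A private estimator faces two obstacles on a large parameter space. It must distinguish among roughly $(B/r)^d$ parameters to reach accuracy $r$. It must also make distant mistakes extremely rare, because they are costly in expectation. Our main theorem gives the combined price of the two.

\begin{theorem}\label{t:main}
Fix $p>0$, $\eta\in(0,1/2)$, $\tau>0$ and $K\ge1$, and let $\gamma$ be as in \eqref{eq:gamma}. There is a constant $C=C(p,\eta,\tau,K)$ such that the following hold whenever $n\ge Cd$ and $n\sqrt\rho\ge Cd$.
\begin{enumerate}
\item[(i)] Algorithm \ref{alg} with $a=M\sqrt{2p\gamma}$ is $\sqrt\rho$-GDP, and for all $\|\theta^*\|\le B$ and $0<\sigma\le B$,
\[
\big(\E\|\hat\theta-\theta^*\|^p\big)^{1/p}\le C\big(\sigma+Be^{-\gamma M^2}\big)\Big(\sqrt{\frac dn}+\frac d{n\sqrt\rho}\Big).
\]
\item[(ii)] For every fixed $\sigma$ and law of $(x,\xi)$, every $(\rho/2)$-zCDP estimator satisfies
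\[
\sup_{\|\theta^*\|\le B}\big(\E\|\hat\theta-\theta^*\|^p\big)^{1/p}\ge\frac{3^{-1/p}}6\,Be^{-\gamma M_+^2}.
\]
If $\xi\sim\cN(0,1)$, the left side is also at least $2^{-1/p}\sigma\varepsilon_n/60$.
\end{enumerate}
\end{theorem}

For large $C$ we have $M_+\le(1+\eta)n\sqrt\rho$, so the exponents in the two parts agree as $\eta\to0$. The radius $B$ need not express any knowledge of the data. Taking $B=e^{\gamma M^2}$, a function of the public parameters alone, gives error $C(\sigma+1)\varepsilon_n$ on this whole ball. In the setting of \eqref{eq:old} we have $\gamma(1,1)=1/8$, which yields the bound stated in the introduction and the following dichotomy.

\begin{corollary}\label{c:mean}
Let $Y_1,\dots,Y_n$ be independent $\cN(\mu,1)$ variables, fix $\eta\in(0,1)$, and suppose that $n\to\infty$ and $n\rho\to\infty$. There is a $\sqrt\rho$-GDP estimator, depending only on $n,\rho,\eta$, with
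\[
\sup_{|\mu|\le\exp((1-\eta)n^2\rho/8)}\E|\hat\mu-\mu|=(1+o(1))\sqrt{\frac2{\pi n}} .
\]
Every $(\rho/2)$-zCDP estimator has
\[
\sup_{|\mu|\le\exp((1+\eta)n^2\rho/8)}\E|\hat\mu-\mu|\ge e^{(\eta-o(1))n^2\rho/8}.
\]
\end{corollary}

The exponent $\gamma$ comes from optimizing over the profiles \eqref{eq:profile}. The next theorem shows that these profiles describe what privacy permits, without reference to a loss function.

\begin{theorem}\label{t:tails}
There is a constant $C=C(\eta,\tau,K)$ such that the following hold whenever $n\ge Cd$ and $n\sqrt\rho\ge Cd$.
\begin{enumerate}
\item[(i)] For every $a\in[0,M/2]$, all $\|\theta^*\|\le B$ and $0<\sigma\le B$, and all $0<r\le B$, Algorithm \ref{alg} satisfies
\[
\Pr[\|\hat\theta-\theta^*\|>Cr]\le\exp\big(-\tfrac12b_{M,a}(r)_+^2\big)+(C\sigma/r)^{n/C}.
\]
\item[(ii)] For every fixed $\sigma$ and law of $(x,\xi)$, and every $(\rho/2)$-zCDP estimator, there is an $a\in[0,M_+/2]$ such that for all $0<r\le B$,
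\[
\sup_{\|\theta^*\|\le B}\Pr[\|\hat\theta-\theta^*\|\ge r/6]\ge\tfrac13\exp\big(-\tfrac12b_{M_+,a}(r)_+^2\big).
\]
\end{enumerate}
\end{theorem}

The last term in (i) accounts for atypical samples. It is at most $e^{-n^2\rho}$ once $r\ge C\sigma e^{Cn\rho}$. Moreover, $b_{M,a'}\ge b_{M_+,a}-(M_+-M)$ for $a'=\min\{a,M/2\}$. At these scales, a single choice of $a$ therefore makes Algorithm \ref{alg} as good as any given private estimator at all radii simultaneously, up to a constant factor in the radius and $O(\eta n^2\rho)$ in the exponent.

We prove both theorems from three propositions. The first concerns the initial model $(z,\hat r)$. Define
\[
\ell=\|z-\theta^*\|+\hat r,\qquad\bar\sigma=\max\{\sigma,r_0\},\qquad k=\alpha n_0/4,\qquad W(M,a)=\sup_{0<r\le B}r^pe^{-b_{M,a}(r)_+^2/2},
\]
and let $\cG$ be the event that $\|z-\theta^*\|\le\Lambda\hat r$, $\sigma\le\Lambda\hat r$ and $\hat r\le\Lambda\bar\sigma$. Below, $C$ denotes constants depending only on $p,\eta,\tau,K$.

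\begin{proposition}\label{p:init}
For every $a\in[0,M/2]$ and $0<r\le B$,
\begin{align}
\Pr[\ell>8r]&\le e^{-b(r)_+^2/2}+(K_0\sigma/r)^k,\label{eq:init1}\\
\E[\ell^p\one_{\cG^c}]&\le C\big(\sigma^p+W(M,a)\big)\varepsilon_n^p.\label{eq:init2}
\end{align}
\end{proposition}

Thus the initial model is usually accurate at the scale of the noise, and its rare failures contribute little. From such a start, boosting reaches the optimal rate with no logarithmic loss.

\begin{proposition}\label{p:boost}
On $\cG$, we have $\E\big[\|\hat\theta-\theta^*\|^p\mid z,\hat r\big]\le(C\hat r\varepsilon_n)^p$.
\end{proposition}

It remains to find the best profile for the $p$-th moment.

\begin{proposition}\label{p:calc}
For every $m>0$, $\min_{0\le a\le m/2}W(m,a)=(Be^{-\gamma m^2})^p$, and the minimum is attained at $a=m\sqrt{2p\gamma}$.
\end{proposition}

\begin{proof}[Proof of Theorems \ref{t:main} and \ref{t:tails}]
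Privacy is Theorem \ref{t:privacy}. The projection ensures that $\|\hat\theta-\theta^*\|\le\Lambda\ell$ always, so Theorem \ref{t:tails}(i) follows from \eqref{eq:init1}. (That bound is trivial when $C\sigma>r$, and otherwise we may decrease the power $k$ to $n/C$.) Splitting on $\cG$ and using Propositions \ref{p:init} and \ref{p:boost} gives
\[
\E\|\hat\theta-\theta^*\|^p\le(C\Lambda\bar\sigma\varepsilon_n)^p+C\Lambda^p\big(\sigma^p+W(M,a)\big)\varepsilon_n^p .
\]
Since $b(r_0/2)\le0$, we have $r_0^p\le2^pW(M,a)$. Proposition \ref{p:calc} now gives Theorem \ref{t:main}(i).

Theorem \ref{t:tails}(ii) is proved in Appendix \ref{a:lower}. By Markov's inequality, it implies that the worst-case $p$-th moment of any $(\rho/2)$-zCDP estimator is at least $\frac136^{-p}W(M_+,a)$ for some $a\le M_+/2$. Proposition \ref{p:calc} then gives the first bound in Theorem \ref{t:main}(ii). The second is Proposition \ref{p:rate}.
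\end{proof}

Propositions \ref{p:init}--\ref{p:calc} and Corollary \ref{c:mean} are proved in Appendix \ref{a:theory}. Appendix \ref{a:gauss} shows why composing Gaussian mechanisms does not suffice.

\appendix
\section{Appendix}

\subsection{Omitted Proofs in Section \ref{s:alg}}\label{a:alg}

\subsubsection{Proof of Lemma \ref{l:select}}
Fix neighbors $D,D'$. For $t\in[0,1]$, let $u_c(t)=(1-t)u_c(D)+tu_c(D')$, and let $P_t(c)$ be proportional to $e^{-h(u_c(t))}$. A candidate with $u_c(D)=0$ has $u_c(t)\le\sqrt\rho$, and hence weight $1$. The normalizing constant is thus at least $1$, and $P_t(c)\le e^{-h(u_c(t))}$.

Put $s=\beta/32=(1-\lambda')/4$. Let $Y(c)=h'(u_c(t))$ if the score of $c$ changes, and $Y(c)=0$ otherwise. Here $h'$ is the right derivative, and $0\le h'(u)\le s+\lambda^2(u-A)_+$. If $Y(c)>s+y$ with $y\ge0$, then $u_c(t)>A+y/\lambda^2$, and so
\[
h(u_c(t))\ge\log(N/\delta_0)+y^2/(2\lambda^2).
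\]
At most $N$ scores change. Therefore
\begin{equation}\label{eq:Ytail}
P_t[Y>s+y]\le\delta_0e^{-y^2/(2\lambda^2)}\le\bar\Phi(y/\lambda'),\qquad\E_{P_t}Y\le s+\delta_0\sqrt{\pi/2}\le2s .
\end{equation}

Let $\phi$ be a nonconstant test and $w(t)=\E_{P_t}\phi\in(0,1)$. The function $w$ is Lipschitz, and for all but finitely many $t$,
\[
w'(t)=-\operatorname{Cov}_{P_t}(\phi,X),\qquad X(c)=h'(u_c(t))\big(u_c(D')-u_c(D)\big),\qquad|X|\le\sqrt\rho\,Y .
\]
Write $I(w)=\varphi(\Phi^{-1}(w))$, and suppose that $w=w(t)\le1/2$. Direct integration gives $\int_0^\infty\min\{w,\bar\Phi(y)\}\,dy=I(w)$. Concavity of $I$ gives $I(w)\ge2\varphi(0)w\ge3w/4$. By \eqref{eq:Ytail},
\begin{align*}
\frac{|w'(t)|}{\sqrt\rho}\le\E_{P_t}[Y\phi]+w\,\E_{P_t}Y
&\le sw+\int_0^\infty\min\{w,\bar\Phi(y/\lambda')\}\,dy+2sw\\
&=\tfrac34(1-\lambda')w+\lambda'I(w)\le I(w).
\end{align*}
If $w>1/2$, the same bound follows by considering $1-\phi$, since $I(1-w)=I(w)$. Hence $|\frac d{dt}\Phi^{-1}(w(t))|\le\sqrt\rho$. Integrating over $[0,1]$ shows that $P_0$ and $P_1$ are $\sqrt\rho$-close.\qed

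\subsubsection{Proof of Lemma \ref{l:scores}}
We first observe that distant models cannot share many records.

\begin{lemma}\label{l:overlap}
If $S$ is $(\theta,r)$-tight, $S'$ is $(\theta',r)$-tight and $\|\theta-\theta'\|\ge2r$, then $|S\cap S'|\le2\alpha n_0$.
\end{lemma}
\begin{proof}
Let $v=(\theta-\theta')/\|\theta-\theta'\|$. For each $i$,
\[
|y_i-\ip{x_i}\theta|+|y_i-\ip{x_i}{\theta'}|\ge2r|\ip{x_i}v| ,
\]
so one of the two residuals is at least $r|\ip{x_i}v|$. By tightness, each alternative holds for at most $\alpha n_0$ indices of $S\cap S'$.
\end{proof}

Fix $j<J$. For each supported $(j,z)$, choose a witness $\theta_z$ within $r_j$ of $z$ and a $(\theta_z,r_j)$-tight set of size greater than $\beta n_0$. Suppose that $2/\beta$ of the witnesses were pairwise $2r_j$-separated. By Lemma \ref{l:overlap}, the union of their sets would have size greater than
\[
2n_0-\tfrac12(2/\beta)^2\cdot2\alpha n_0=n_0,
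\]
which is impossible. A maximal $2r_j$-separated family of witnesses thus has fewer than $2/\beta$ members. Every supported $z$ lies within $3r_j$ of one of them, and a ball of radius $3r_j$ contains at most $7^d$ points of $\mathcal Z_j$. Including $(J,0)$, at most $1+2J7^d/\beta\le N/2$ candidates are supported.

An unsupported candidate has $\Delta_j(z)=(1-\beta)m_0$. All tolerances lie in $[0,(1-\beta)m_0/2]$ and $\Delta_{j-1}^*\ge0$, so the second entry of \eqref{eq:score} is the maximum. The score is therefore $(1-\beta)m_0-b_j$, whatever the data. It follows that a score can differ between neighbors only if the candidate is supported in one of them. There are at most $N$ such candidates.

Deleting the replaced record from a tight set leaves a set that is tight in both datasets. Hence $s_j(z)$ changes by at most $1$, and $\Delta_j(z)$, $\Delta_j^*$ and $u_{j,z}$ change by at most $\sqrt\rho$. Finally, let $j$ be the first index with $\Delta_j^*\le b_j$, which exists because $\Delta_J^*=0$. A minimizer $z$ of $\Delta_j$ has $u_{j,z}=0$.\qed

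\subsection{Omitted Proofs in Section \ref{s:theory}}\label{a:theory}

\subsubsection{Proof of Proposition \ref{p:init}}
We have $\log N\le C(d+\log m_0)$ and $\sqrt\rho=m_0/n_0$. The sample size conditions therefore allow us to assume that
\begin{equation}\label{eq:large}
A\le\beta m_0/4,\qquad2N\le e^{\beta^2m_0^2/16},\qquad k\ge\max\{2p,d/2\}.
\end{equation}
The following lemma is the only place in this proof where the distribution of the data is used.

\begin{lemma}\label{l:data}
For every $r>0$:
\begin{enumerate}
\item[(a)] the probability that $[n_0]$ is not $(\theta^*,r)$-tight is at most $(K_0\sigma/r)^k$;
\item[(b)] the probability that, for some $\theta\in\R^d$, a set of size greater than $\beta n_0$ is $(\theta,r)$-tight is at most $(K_0r/\sigma)^k$.
\end{enumerate}
\end{lemma}

We prove the lemma at the end of this section. Let $r^*$ be the smallest radius $2^jr_0$, over all integers $j\ge0$, at which $[n_0]$ is $(\theta^*,2^jr_0)$-tight. If $r^*>t\ge r_0$, then tightness fails at some radius in $(t/2,t]$, and hence at $t/2$. So
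\begin{equation}\label{eq:rstar}
\Pr[r^*>t]\le(2K_0\sigma/t)^k\qquad(t\ge r_0).
\end{equation}
Every supported candidate satisfies
\begin{equation}\label{eq:near}
\|z-\theta^*\|\le3\max\{r_j,r^*\}.
\end{equation}
For $j=J$ this holds because $r_J=B$. For $j<J$, apply Lemma \ref{l:overlap} at radius $\max\{r_j,r^*\}$ to $[n_0]$ and a witness set, whose size exceeds $\beta n_0\ge2\alpha n_0$.

Call a supported candidate \emph{regular} if $r_j\le r^*$ and \emph{oversized} if $r_j>r^*$. A regular candidate has $\ell\le4r^*$. We now fix the data and bound the probabilities of the other candidates. All scores are at most $m_0$, so \eqref{eq:h} and \eqref{eq:large} give
\[
\sqrt{2h(u)}\ge\lambda(u-A)_+\ge u-\beta m_0/2 .
\]
The normalizing constant is at least $1$. For any $t\ge0$, it follows that
\begin{equation}\label{eq:weight}
u_{j,z}\ge t+\beta m_0\quad\Longrightarrow\quad\Pr[(j,z)\text{ is selected}\mid D]\le e^{-t^2/2}e^{-\beta^2m_0^2/8}.
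\end{equation}

\emph{Unsupported candidates.} By Lemma \ref{l:scores} and $M\le(1-3\beta)m_0$,
\[
u_{j,z}=(1-2\beta)m_0-b(r_j)\ge\sqrt{a^2+2d\log(B/r_j)}+\beta m_0 .
\]
Summing \eqref{eq:weight} over at most $(3B/r_j)^d$ candidates at each scale, their total probability is at most
\[
J3^de^{-a^2/2}e^{-\beta^2m_0^2/8}\le Ne^{-b(B)^2/2}e^{-\beta^2m_0^2/8}.
\]
Each of them has $\ell\le3B$.

\emph{Oversized candidates.} Here $j\ge1$ and $r_{j-1}\ge r^*$. Some point of $\mathcal Z_{j-1}$ is within $r_{j-1}$ of $\theta^*$, so $\Delta^*_{j-1}=0$ and $u_{j,z}\ge b(r_{j-1})+\beta m_0$. Each oversized candidate thus has probability at most $e^{-b(r_{j-1})^2/2}e^{-\beta^2m_0^2/8}$. There are at most $N$ of them, and each has $\ell\le8r_{j-1}$ by \eqref{eq:near}.

Combining the two cases with \eqref{eq:large} and the monotonicity of $b$, we obtain
\begin{align}
\Pr[\text{not regular},\ \ell>8r]&\le e^{-b(r)_+^2/2}\qquad(0<r\le B),\label{eq:irr1}\\
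\E[\ell^p\one_{\text{not regular}}]&\le8^pW(M,a)\,e^{-\beta^2m_0^2/16}.\label{eq:irr2}
\end{align}
A regular candidate with $\ell>8r$ requires $r^*>2r$. So \eqref{eq:init1} follows from \eqref{eq:rstar} and \eqref{eq:irr1} when $r\ge r_0/2$. For smaller $r$ it is trivial, since $b(r)\le0$.

For \eqref{eq:init2}, let $t_0=4K_0\bar\sigma$. Let $\mathcal F$ be the event in Lemma \ref{l:data}(b) at radius $\sigma/(2K_0)$, so that $\Pr[\mathcal F]\le2^{-k}$. Suppose that the selected candidate is regular, that $r^*\le t_0$, and that $\mathcal F$ does not occur. Then $\hat r\ge\sigma/(2K_0)$: for $j<J$ this is because the candidate is supported, and for $j=J$ it is because $B\ge\sigma$. Since also $\hat r\ge r_0$,
\[
\frac{\bar\sigma}{2K_0}\le\hat r\le4K_0\bar\sigma,\qquad\|z-\theta^*\|\le12K_0\bar\sigma\le\Lambda\hat r .
\]
Thus $\cG$ holds. By \eqref{eq:rstar}, $\Pr[r^*>st_0]\le(2s)^{-k}$ for $s\ge1$. As $k\ge2p$, integration gives $\E[(r^*)^p\one_{r^*>t_0}]\le2t_0^p2^{-k}$. Consequently,
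\[
\E[\ell^p\one_{\cG^c}]\le8^pW(M,a)e^{-\beta^2m_0^2/16}+3(4t_0)^p2^{-k}.
\]
Now use $r_0^p\le2^pW(M,a)$ and $e^{-\beta^2m_0^2/16}+2^{-k}\le C\varepsilon_n^p$. The latter holds because $\varepsilon_n\ge\max\{n^{-1/2},(n\sqrt\rho)^{-1}\}$. This proves \eqref{eq:init2}.\qed

\begin{proof}[Proof of Lemma \ref{l:data}]
In both parts we may assume that the claimed bound is less than $1$.

(a) If tightness fails, there are a unit vector $v$ and a set $S$ with $|S|>4k$ such that $r|\ip{x_i}v|\le\sigma|\xi_i|$ for all $i\in S$. These inequalities and the cube $[-1,1]^d$ define a polytope containing a unit vector. By convexity of the norm, it has a vertex $v'$ with $\|v'\|\ge1$. This vertex is the unique solution of $d$ of the equations
\[
r\ip{x_i}{v'}=\pm\sigma\xi_i,\qquad v'_l=\pm1,
\]
of which there are at most $4n_0$. At least $4k-d\ge2k$ indices of $S$ do not occur in the chosen equations.

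Fix the equations and this set of indices, in at most $2^{4n_0}2^{n_0}=32^{n_0}$ ways. Condition on the records occurring in the equations, which determines $v'$. When $\|v'\|\ge1$, each remaining index satisfies its inequality independently, with probability at most
\[
\Pr\big[|\xi|>\sqrt{r/\sigma}\big]+\Pr\big[|\ip x{v'}|\le\sqrt{\sigma/r}\big]\le2K\sqrt{\sigma/r}<1 .
\]
The union bound gives $32^{n_0}(4K^2\sigma/r)^k=(K_0\sigma/r)^k$.

(b) Apply the definition of tightness with $v=e_1$. More than $(\beta-\alpha)n_0\ge4k$ indices satisfy $|y_i-\ip{x_i}\theta|\le r|x_{i1}|$. These inequalities define a nonempty polyhedron in $\theta$. A minimal face of it is an affine subspace cut out by at most $d$ of the $2n_0$ equations $y_i-\ip{x_i}\theta=\pm r|x_{i1}|$. Let $\theta'$ be the point of least norm in this subspace, which is determined by the records occurring in those equations. For fixed $\theta'$, an independent record satisfies its inequality with probability at most $2Kr\,\E|x_{i1}|/\sigma\le2Kr/\sigma<1$. The same union bound gives $32^{n_0}(2Kr/\sigma)^{2k}=(K_0r^2/\sigma^2)^k\le(K_0r/\sigma)^k$.
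\end{proof}

\subsubsection{Proof of Proposition \ref{p:boost}}
Condition on values of $(z,\hat r)$ for which $\cG$ holds. The batches are independent of these values. The ball onto which we project contains $\theta^*$, so $e_t=\theta^*-\theta_t$ satisfies $\|e_t\|\le2\Lambda\hat r$ for all $t$.

We first show that an expected update is a contraction. Let $g(u)=\E\clip(\sigma\xi+u,T)$. This function is odd, nondecreasing and $1$-Lipschitz. With $\zeta=\min\{1,\tau/(8\Lambda)\}$, the condition $\sigma\le\Lambda\hat r$ gives $\Pr[\sigma|\xi|\le T/2]\ge\zeta/K$. For $u>0$ we then have
\[
g(u)=\E\big[\clip(\sigma\xi+u,T)-\clip(\sigma\xi,T)\big]\ge(\zeta/K)\min\{u,T/2\}.
\]
Define $\bar g(u)=g(u)/u$ and $\bar g(0)=1$. Then $0\le\bar g\le1$, and $\bar g(u)\ge\zeta^2/K$ for $|u|\le4\Lambda\hat r$. Given the past, the mean of $G_t$ is $\Sigma_{e_{t-1}}e_{t-1}$, where
\[
\Sigma_e=\E\Big[\min\{1,\sqrt d/\|x\|\}\,\bar g(\ip xe)\,xx^\top\Big]\preceq I .
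\]
Let $v$ be a unit vector and $\|e\|\le2\Lambda\hat r$. By the design assumption and Markov's inequality, each of the events
\[
|\ip xv|>\frac1{4K},\qquad\|x\|\le2\sqrt d,\qquad|\ip xe|\le4\Lambda\hat r
\]
has probability at least $3/4$. All three hold with probability at least $1/4$, so
\[
v^\top\Sigma_ev\ge\frac14\cdot\frac12\cdot\frac{\zeta^2}K\cdot\frac1{16K^2}=c_0 .
\]
Projection does not increase the distance to $\theta^*$. Writing $V_t=G_t-\Sigma_{e_{t-1}}e_{t-1}$, we obtain
\begin{equation}\label{eq:rec}
\|e_t\|\le(1-c_0)\|e_{t-1}\|+\|V_t\|+\|Z_t\| .
\end{equation}

Let $q=\max\{p,1\}$. Given the past, $G_t$ is an average of $n_t$ independent vectors of norm at most $\sqrt dT$. Hence $\E\|V_t\|\le T\sqrt{d/n_t}$, and the bounded differences inequality gives $(\E\|V_t\|^q)^{1/q}\le CT\sqrt{d/n_t}$. Also $(\E\|Z_t\|^q)^{1/q}\le CTd/(n_t\sqrt\rho)$. The batch sizes satisfy $n_t\ge\omega^{R-t}n/C$, and the choice of $R$ gives $\omega^R\le C/n$. Iterating \eqref{eq:rec} and applying Minkowski's inequality,
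\[
(\E\|e_R\|^q)^{1/q}\le\omega^R\Lambda\hat r+CT\varepsilon_n\sum_{t=1}^R\Big(\frac{1-c_0}\omega\Big)^{R-t}\le C\hat r\varepsilon_n ,
\]
because $1-c_0<\omega$.\qed

\subsubsection{Proof of Proposition \ref{p:calc}}
The function $F(s)=\sqrt{ps}+\sqrt{p+d(1-s)}$ is concave on $[0,1]$, with its maximum at $s^*=\min\{1,p/d\}$. The maximum is $(p+d)/\sqrt d$ if $p\le d$ and $2\sqrt p$ if $p\ge d$. In both cases $F(s^*)=(2\gamma)^{-1/2}$.

Let $L=\gamma m^2$ and $a^*=\sqrt{2pL}$, so that $m=\sqrt{2L}\,F(s^*)$. Since $F(s^*)\ge F(1)=2\sqrt p$, we have $a^*\le m/2$. Put $w=Be^{-L}$. Radii $r\le w$ contribute at most $w^p$ to $W(m,a^*)$. For $r=we^{sL}$ with $s\in[0,1]$,
\[
b_{m,a^*}(r)=\sqrt{2L}\,\min\Big\{\sqrt p,\ F(s^*)-\sqrt{p+d(1-s)}\Big\}\ge\sqrt{2psL},
\]
so these radii also contribute at most $w^p$. Thus $W(m,a^*)\le w^p$.

Conversely, if $a\le a^*$, the radius $r=B$ gives $W(m,a)\ge B^pe^{-a^2/2}\ge w^p$. If $a\ge a^*$, take $r=we^{s^*L}$. Then
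\[
b_{m,a}(r)\le\sqrt{2L}\Big(F(s^*)-\sqrt{p+d(1-s^*)}\Big)=\sqrt{2ps^*L},
\]
and again $W(m,a)\ge w^p$.\qed

\subsubsection{Proof of Theorem \ref{t:tails}(ii)}\label{a:lower}
We use a two-sided form of group privacy.

\begin{lemma}\label{l:path}
Let $\cA$ be $(\rho/2)$-zCDP, let $D,D'$ be any datasets of size $n$, and let $s,t\ge0$. If an event $U$ satisfies $\Pr[\cA(D)\notin U]\le\frac13e^{-s^2/2}$ and $\Pr[\cA(D')\in U]\le\frac13e^{-t^2/2}$, then $s+t\le M_+$.
\end{lemma}
\begin{proof}
Suppose that an event has probabilities $e^{-u^2/2}$ and $e^{-v^2/2}$ on two neighboring datasets, with $u,v\ge0$. (It cannot have probability zero on just one of them.) Data processing for the R\'enyi divergence of order $q$ gives $u^2\ge(1-1/q)(v^2-q\rho)$. If $v>\sqrt\rho$, the choice $q=v/\sqrt\rho$ gives $u^2\ge(v-\sqrt\rho)^2$. In all cases, $v\le u+\sqrt\rho$.

Join $D=D_0$ to $D'=D_n$ by replacing one record at a time. For some $i$,
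\[
\Pr[\cA(D_i)\in U]\ge\tfrac12>\Pr[\cA(D_{i+1})\in U].
\]
Following $U$ from $D_i$ to $D_n$ gives $t\le\sqrt{2\log2}+(n-i)\sqrt\rho$. Following its complement from $D_{i+1}$ to $D_0$ gives $s\le\sqrt{2\log2}+(i+1)\sqrt\rho$. Add the two bounds and use $2\sqrt{2\log2}<3$.
\end{proof}

Let $H=B/6$, and for $0<r\le H$ define
\[
\psi(r)=\sup_{\|\theta\|\le B}\Pr\nolimits_\theta[\|\hat\theta-\theta\|\ge r],\qquad f(r)=\sqrt{2\big(\log\tfrac1{3\psi(r)}\big)_+}\,.
\]
Lemma \ref{l:path}, applied to two parameters at distance $2B$, shows that $\psi(H)>0$. So $f$ is finite and nondecreasing. Put $a=f(H)$, and consider any $r\le H$ with $f(r)>0$. Then $\psi(r)=\frac13e^{-f(r)^2/2}$ and $\psi(H)=\frac13e^{-a^2/2}$.

Take a maximal $2r$-separated subset of the ball with center $4He_1$ and radius $2H$. It has at least $(H/r)^d$ points, all of norm at most $B$. The open balls of radius $r$ around these points are disjoint and lie in $\{u:\|u\|\ge H\}$. One of them, say $U$ with center $\theta$, therefore satisfies
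\[
\Pr\nolimits_0[\hat\theta\in U]\le\psi(H)(r/H)^d,\qquad\Pr\nolimits_\theta[\hat\theta\notin U]\le\psi(r).
\]
These probabilities are averages over datasets, so each bound holds for some fixed dataset. Lemma \ref{l:path} gives
\[
f(r)+\sqrt{a^2+2d\log(H/r)}\le M_+ .
\]
If $a>0$, the case $r=H$ shows that $a\le M_+/2$. Together with $f(r)\le a$, this gives $f(r)\le b_{M_+,a}(6r)_+$ for every $r\le H$, including those with $f(r)=0$. Since $\psi(r)\ge\frac13e^{-f(r)^2/2}$, the claim follows.\qed

\subsubsection{Proof of Corollary \ref{c:mean}}
The lower bound is Theorem \ref{t:main}(ii) with $p=d=1$, since $M_+=(1+o(1))n\sqrt\rho$.

For the upper bound, choose $\eta'\in(0,1/2)$ with $(1-\eta')^3/(1+\eta')\ge1-\eta$. Run Algorithm \ref{alg} with budget $(1-\eta')\rho$, slack $\eta'$, $\tau=1$ and $B=e^{(1-\eta)n^2\rho/8}$, choosing $a$ for the moment $p=1+\eta'$. Then $Be^{-\gamma M^2}\le1$. So $e=\hat\theta-\mu$ satisfies $(\E|e|^p)^{1/p}=O(n^{-1/2})$, uniformly over $|\mu|\le B$. Now perform one round on all the data:
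\[
\hat\mu=\hat\theta+\frac1n\sum_{i=1}^n\clip(Y_i-\hat\theta,T)+Z,\qquad T=(n\rho)^{1/4},\qquad Z\sim\cN\Big(0,\frac{4T^2}{n^2\eta'\rho}\Big).
\]
The result is $\sqrt\rho$-GDP by composition, and $\E|Z|=o(n^{-1/2})$.

With $\xi_i=Y_i-\mu$, we have $\hat\mu-\mu=F(e)+Z$, where $F(u)=u+n^{-1}\sum_i\clip(\xi_i-u,T)$. Almost everywhere, $F'(u)$ is the fraction of indices with $|\xi_i-u|>T$. Let $Q$ be the fraction with $|\xi_i|>T-1$. Then $|F(e)-F(0)|\le|e|Q+|e|\one_{|e|>1}$. Since $0\le Q\le1$ and $\E Q\to0$, H\"older's inequality gives
\[
\E|F(e)-F(0)|\le(\E|e|^p)^{1/p}(\E Q)^{1-1/p}+\E|e|^p=o(n^{-1/2}).
\]
Finally, $F(0)$ differs from $n^{-1}\sum_i\xi_i$ by an average of independent centered variables whose variance tends to zero. Hence $\E|F(0)|=(1+o(1))\sqrt{2/(\pi n)}$.\qed

\subsection{Optimality of the Rate}
For completeness, we prove the lower bound $\sigma\varepsilon_n$ under zCDP. The method is the score attack of \cite{CWZ23}; a related zCDP bound appears in \cite{BLSM25}.

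\begin{proposition}\label{p:rate}
Suppose that $\xi\sim\cN(0,1)$, $\E xx^\top\preceq I$, $\sigma\le B$, $n\ge d$ and $n\sqrt\rho\ge d$. Every $(\rho/2)$-zCDP estimator satisfies
\[
\sup_{\|\theta^*\|\le B}\Pr[\|\hat\theta-\theta^*\|\ge\sigma\varepsilon_n/60]\ge1/2 .
\]
\end{proposition}
\begin{proof}
Give $\theta^*$ a prior $f$ whose coordinates are independent, with density proportional to $\cos^2(\pi\sqrt d\,u/(2B))$ on $|u|\le B/\sqrt d$. Then $\E\|\nabla\log f\|^2=\pi^2d^2/B^2$. For $t>0$, let $F(u)=u/\sqrt{\|u\|^2+t^2}$. We have $\|F\|\le1$ and $\operatorname{div}F(u)\ge\frac d{3t}\one_{\|u\|<t}$. With $S_i=x_i\xi_i/\sigma$, integration by parts in $\theta^*$ gives
\[
\frac d{3t}\Pr[\|\hat\theta-\theta^*\|<t]\le-\E\Big\langle F(\theta^*-\hat\theta),\ \nabla\log f(\theta^*)+\sum_iS_i\Big\rangle .
\]
The prior contributes at most $\pi d/B$. The sum contributes at most $\sqrt{nd}/\sigma$, by Cauchy--Schwarz.

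For a second bound on the sum, let $\hat\theta^{(i)}$ be the output when record $i$ is resampled. Given $\theta^*$, it is independent of $S_i$. So $\ip{F(\theta^*-\hat\theta^{(i)})}{S_i}$ has mean zero and second moment at most $\sigma^{-2}$. On neighboring datasets, the output laws have $\chi^2$ divergence at most $e^\rho-1$. Cauchy--Schwarz therefore gives $|\E\ip{F(\theta^*-\hat\theta)}{S_i}|\le\sqrt{e^\rho-1}/\sigma$, which is at most $\sqrt{2\rho}/\sigma$ for $\rho\le1$.

Let $V=\min\{\sqrt{nd},n\sqrt\rho\}\ge d$, and note that $V=\sqrt{nd}$ if $\rho>1$. In all cases the right side above is at most $(\pi+\sqrt2)V/\sigma\le5V/\sigma$. Since $\varepsilon_n\le2d/V$, we get $\Pr[\|\hat\theta-\theta^*\|<t]\le30t/(\sigma\varepsilon_n)$. Take $t=\sigma\varepsilon_n/60$.
\end{proof}

\subsection{The Limits of Composing Gaussian Mechanisms}\label{a:gauss}
Consider estimators computed from finitely many releases $F_t(D)+\cN(0,\Gamma_t^2I/\rho_t)$. The budgets $\rho_t$ are fixed in advance and sum to at most $\rho$. The statistic $F_t$ has $\ell_2$-sensitivity at most $\Gamma_t$, and both $F_t$ and $\Gamma_t$ may depend on earlier releases. This class contains AdaSSP, full-batch private gradient descent and BoostedAdaSSP, with any number of rounds and any step sizes and thresholds.

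\begin{proposition}\label{p:gauss}
For every fixed $\sigma$ and law of $(x,\xi)$, every such estimator satisfies
\[
\sup_{\|\theta^*\|\le B}\big(\E\|\hat\theta-\theta^*\|^p\big)^{1/p}\ge\frac{3^{-1/p}}6\,B\exp\Big(-\frac{(\nu+2)^2}{2(p+d)}\Big),
\]
where $\nu=n\sqrt{\rho/2}$. If all the $F_t$ are real-valued, we may take $\nu=n\sqrt\rho/2$.
\end{proposition}

To first order, the exponent available to these estimators is thus at most $1/(4(p+d))$, which is less than $\gamma(p,d)$ whenever $d>p$. For the zero-dimensional algorithm of \cite{Tang23} and absolute error, it is at most $1/16$, against the optimal $1/8$.

\begin{proof}
Any two datasets are joined by $n$ replacements, so the range of $F_t$ has diameter at most $n\Gamma_t$. By Jung's theorem, it lies in a ball of radius $n\Gamma_t/\sqrt2$. In the scalar case the radius is $n\Gamma_t/2$. Let $Q$ be the law of the output when every $F_t$ is replaced by the center of its ball. This law does not depend on the data. By Theorem \ref{t:gdp}, it is $\nu$-close to the output law on every dataset.

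Let $w$ be any number greater than $3^{1/p}$ times the worst-case risk, and let $H=B/6$. We may assume that $w<H$. Set $r=w^{d/(p+d)}H^{p/(p+d)}$. The parameter space contains at least $(B/2r)^d\ge3(H/r)^d$ points that are $2r$-separated. For one of them, the open ball $U$ of radius $r$ around it has $Q(U)\le\frac13(r/H)^d$. By Markov's inequality and averaging, there is a dataset on which the output misses $U$ with probability at most $\frac13(w/r)^p$.

For $t\ge0$ we have $\bar\Phi(t)\ge\varphi(t+1)\ge\frac13e^{-(t+1)^2/2}$. Applying $\nu$-closeness to the event $U$ therefore gives
\[
\nu+2\ge\sqrt{2p\log(r/w)}+\sqrt{2d\log(H/r)}=\sqrt{2(p+d)\log(H/w)} .
\]
Solving for $w$ proves the claim.
\end{proof}

\end{document}
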